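# A Basis-Free Proof of the BPQM Update Rules for Symmetric Q-ary Pure-State Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belief propagation with quantum messages (BPQM) decodes a linear code by merging quantum channel outputs two at a time. For $q$-ary pure-state channels with circulant Gram matrices, Mandal and Pfister showed that check node and bit node combining obey closed-form recursions on the Gram eigenvalues. We give a short proof of these recursions, for every integer $q\ge2$, that uses no canonical output states, amplitude expansions or decoding unitaries. The normalized eigenvalues are the outcome probabilities of an observable that generates the input shift. A bit node adds two such observables, and a check node measures their sum. We then recover explicit node unitaries, the fidelity bounds, and the extension to heralded mixtures of these channels.

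## I. Introduction

The capacity of a classical–quantum (CQ) channel can be approached by measuring many outputs jointly [1], [2], but such measurements are hard to build. BPQM, due to Renes [3], assembles one from local operations on the factor graph of a code. For binary pure-state channels (PSCs) it is optimal on trees [4], and its performance can be predicted by density evolution [5].

Mandal and Pfister [6] carried BPQM over to $q$-ary PSCs with circulant Gram matrices. Their main theorem is a pair of update rules for the Gram eigenvalues [6, Lemmas 12 and 13]. It is accompanied by node unitaries [6, Sec. III-A] and fidelity bounds [6, Lemma 16]. The rules have since been extended to finite abelian groups [7] and used to study LDPC decoding [8] and quantum algorithms for optimization [9], [10].

The proof in [6] first shows that each channel is equivalent to a canonical one, with amplitudes built from square roots of the eigenvalues. It then conjugates the check node output by a unitary and evaluates a sum over five indices. The bit node needs a separate Fourier calculation. The shortest earlier derivation we know is that of Jordan, Nguyen and Zhou [9, Sec. 4]. They import the canonical form from [6, Lemmas 5–7]. For each rule in turn, they then expand a product state in amplitudes and apply a suitable unitary.

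In this paper, both rules are read off from one operator identity on the physical output space. Each channel is the orbit of a state under an observable, say $A$ and $B$, and

$$uA+(u-l)B=u(A+B)+l(-B).$$

The bit node sets $l=0$, which leaves the orbit of $A+B$. The check node averages over $u$, which measures $A+B$ and leaves the orbit of $-B$. The rules are therefore the formulas for the law of a sum and for a conditional law. The canonical form, both expansions and both unitaries drop out of the argument, which is given in full in Appendices A and B-1. The same identity bounds the check node fidelity without a calculation of the updated Gram matrices from their eigenvalues.

The tools are not new. From the theory of quantum reference frames we borrow two ideas: averaging over a phase measures the conserved charge [13], and pure states are described by charge distributions that convolve under tensor products [14], [15]. Fourier analysis of geometrically uniform states appears in [16], and covariance is used for BPQM in [7], [8]. The classical probabilistic reading of the rules is known through channel duality [12], [9], and the two binary nodes are treated in one framework in [11]. In coordinates, the identity above is the regrouping of phases in the check node calculations of [6], [9]. Our contribution is to use it at the level of operators, where it replaces those calculations. No result of the cited papers is assumed.

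## II. Background

### A. Notation

Fix an integer $q\ge2$, not necessarily prime. Indices lie in $[q]=\{0,\dots,q-1\}$ and are added modulo $q$. Put $\omega=e^{2\pi i/q}$, so that $\frac1q\sum_u\omega^{u(a-b)}=\delta_{a,b}$. Hilbert spaces are finite dimensional. This loses nothing, since a PSC may be restricted to the span of its $q$ output vectors.

### B. Preliminaries

**Definition 1.** A CQ channel $W$ assigns a density matrix $W(u)$ to each $u\in[q]$. It is a PSC if $W(u)=|\psi_u\rangle\langle\psi_u|$ for unit vectors $|\psi_u\rangle$.

**Definition 2.** A *charge* is a Hermitian operator $A$ with integer eigenvalues. We write $P_{A=a}$ for its spectral projector onto the eigenvalues congruent to $a$ modulo $q$. The *law* of $A$ in a state $|\psi\rangle$ is $\Pr(A=a)=\langle\psi|P_{A=a}|\psi\rangle$.

A charge generates the unitaries $\omega^{-uA}=e^{-2\pi iuA/q}=\sum_a\omega^{-ua}P_{A=a}$. Substituting this sum and using $\frac1q\sum_u\omega^{u(a-b)}=\delta_{a,b}$ gives, for every operator $\rho$,

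$$\frac1q\sum_u\omega^{ua}\,\omega^{-uA}=P_{A=a},\tag{1}$$

$$\frac1q\sum_u\omega^{-uA}\rho\,\omega^{uA}=\sum_aP_{A=a}\,\rho\,P_{A=a}.\tag{2}$$

### C. Symmetric $q$-ary Pure-State Channel

**Definition 3.** A PSC is *symmetric* if its Gram matrix is circulant, that is, $\langle\psi_u|\psi_{u'}\rangle=g_{u'-u}$. Its *eigen list* $\boldsymbol\lambda$ has entries

$$\lambda_a=\sum_ug_u\,\omega^{ua}.$$

Thus $\lambda_a$ is the eigenvalue of the Gram matrix on the vector $(\omega^{ja})_j$, in the ordering of [6]. The update rules need only one fact about these channels.

**Lemma 4.** *Unit vectors $|\psi_u\rangle$ define a symmetric PSC if and only if $|\psi_u\rangle=\omega^{-uA}|\psi_0\rangle$ for some charge $A$ and all $u$. For any such $A$, the law of $A$ in $|\psi_0\rangle$ is $\boldsymbol\lambda/q$.*

Appendix A contains the proof.

**Definition 5.** A *heralded mixture* is a finite convex combination $W=\sum_xp_xW_x$ of symmetric PSCs such that all outputs of $W_x$ lie in a subspace $\mathcal H_x$, and these subspaces are mutually orthogonal.

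If $Q_x$ projects onto $\mathcal H_x$, then $\sum_xQ_x\otimes|x\rangle$ is an isometry on $\bigoplus_x\mathcal H_x$. It takes $W(u)$ to $\sum_xp_xW_x(u)\otimes|x\rangle\langle x|$, which is the form used in [6].

### D. Information Measures

The only measure we need is the channel fidelity

$$F(W)=\frac1{q(q-1)}\sum_{u\ne u'}\operatorname{Tr}\sqrt{\sqrt{W(u)}\,W(u')\sqrt{W(u)}}.$$

For pure outputs each trace is $|\langle\psi_u|\psi_{u'}\rangle|$, so a symmetric PSC has

$$(q-1)F(W)=\sum_{u\ne0}|g_u|.\tag{3}$$

If CQ channels $W_x$ have their outputs in mutually orthogonal subspaces, the square roots can be taken block by block, and

$$F\Big(\sum_xp_xW_x\Big)=\sum_xp_xF(W_x).\tag{4}$$

## III. BPQM on Symmetric PSC

On a tree, the channel seen by a code symbol is built from two operations.

**Definition 6.** The *check node* and *bit node* combinations of CQ channels $W_1,W_2$ are

$$[W_1\boxplus W_2](l)=\frac1q\sum_uW_1(u)\otimes W_2(u-l),\qquad [W_1\circledast W_2](u)=W_1(u)\otimes W_2(u).$$

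In the rest of this section, $W_1$ and $W_2$ are symmetric PSCs. For $i=1,2$, we denote the output vectors by $|\psi_u^{(i)}\rangle$, the Gram entries by $g_u^{(i)}$ and the eigen list by $\boldsymbol\lambda^{(i)}$. Zero eigenvalues are allowed. The next two lemmas form the main theorem of [6].

**Lemma 7 (Check node).** *The channel $W_1\boxplus W_2$ equals a heralded mixture $\sum_{m:\,p_m>0}p_mW_m^{\boxplus}$, whose weights and eigen lists are*

$$p_m=\frac1{q^2}\sum_j\lambda^{(1)}_{m+j}\lambda^{(2)}_{-j},\qquad \lambda_j^{(\boxplus,m)}=\frac{\lambda^{(1)}_{m+j}\lambda^{(2)}_{-j}}{q\,p_m}.$$

**Lemma 8 (Bit node).** *The channel $W_1\circledast W_2$ is a symmetric PSC with eigen list*

$$\lambda_m^{\circledast}=q\,p_m=\frac1q\sum_k\lambda_k^{(1)}\lambda_{m-k}^{(2)}.$$

The two lemmas are proved together in Appendix B-1.

### A. Check Node and Bit Node Unitary

Coordinates are needed only to write down a decoder that stores each message in one qudit. Let $\mathcal F$ be the Fourier transform on $\mathbb C^q$, with columns $|v_a\rangle=\mathcal F|a\rangle=q^{-1/2}\sum_j\omega^{ja}|j\rangle$. The *canonical states* of an eigen list are

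$$|\psi_u(\boldsymbol\lambda)\rangle=\sum_a\sqrt{\lambda_a/q}\;\omega^{-ua}|v_a\rangle.$$

They form an orbit of the charge $N=\sum_aa|v_a\rangle\langle v_a|$, so by Lemma 4 their eigen list is $\boldsymbol\lambda$.

The check node unitary of [6] is

$$U^{\boxplus}\big(|v_a\rangle\otimes|v_b\rangle\big)=|v_{-b}\rangle\otimes|a+b\rangle.$$

For the bit node, put

$$|x_m\rangle=\frac1q\sum_{a+b=m}\sqrt{\lambda_a^{(1)}\lambda_b^{(2)}}\;|v_a\rangle\otimes|v_b\rangle,\qquad |y_m\rangle=\sqrt{p_m}\;|v_m\rangle\otimes|v_0\rangle.$$

Let $\Pi$ project onto the span of the vectors $|x_m\rangle+|y_m\rangle$, $m\in[q]$, and define

$$U^{\circledast}=(\mathbb I\otimes\mathcal F^\dagger)(2\Pi-\mathbb I).$$

This is a variant of the construction in [6], which uses an adder followed by controlled Householder reflections.

**Lemma 9.** *If $W_1$ and $W_2$ output canonical states, then for all $l$ and $u$,*

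$$U^{\boxplus}\,[W_1\boxplus W_2](l)\,(U^{\boxplus})^\dagger=\sum_{m:\,p_m>0}p_m\,|\psi_l(\boldsymbol\lambda^{(\boxplus,m)})\rangle\langle\psi_l(\boldsymbol\lambda^{(\boxplus,m)})|\otimes|m\rangle\langle m|,$$

$$U^{\circledast}\big(|\psi_u^{(1)}\rangle\otimes|\psi_u^{(2)}\rangle\big)=|\psi_u(\boldsymbol\lambda^{\circledast})\rangle\otimes|0\rangle.$$

Both identities are verified in Appendix B-2.

**Remark 10.** Consider any symmetric PSC, with a charge $A$ from Lemma 4. The vectors $\sqrt{q/\lambda_a}\,P_{A=a}|\psi_0\rangle$ with $\lambda_a>0$ are orthonormal. The isometry that sends them to the corresponding $|v_a\rangle$ takes $|\psi_u\rangle=\sum_a\omega^{-ua}P_{A=a}|\psi_0\rangle$ to $|\psi_u(\boldsymbol\lambda)\rangle$. Hence the eigen list determines the channel up to an isometry of its output span, and Lemma 9 applies to every realization after this isometry.

### B. Fidelity Bounds

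**Lemma 11.** *For symmetric PSCs $W_1$ and $W_2$,*

$$F(W_1\circledast W_2)\le(q-1)F(W_1)F(W_2),$$

$$F(W_1\boxplus W_2)+F(W_1\circledast W_2)\le F(W_1)+F(W_2)+(q-1)F(W_1)F(W_2).$$

Dropping the nonnegative term $F(W_1\circledast W_2)$ from the second line gives [6, Lemma 16]. See Appendix C for the proof.

## IV. Density Evolution

A check node outputs a mixture, so the rules can be iterated only if they also accept mixtures as inputs.

**Lemma 12.** *Let $W_1=\sum_xr_xW_{1,x}$ and $W_2=\sum_ys_yW_{2,y}$ be heralded mixtures. Then $W_1\boxplus W_2$ and $W_1\circledast W_2$ are heralded mixtures, obtained by applying Lemmas 7 and 8 to each pair $(W_{1,x},W_{2,y})$ with weight $r_xs_y$. Both inequalities of Lemma 11 continue to hold.*

Appendix D gives the proof. A message can therefore be tracked as a random eigen list. At each node one draws the two input lists independently and applies the relevant rule, selecting $m$ with probability $p_m$ at a check node. This is the recursion behind the polar and LDPC computations of [6]. The decoder performs the same step with the unitaries of Lemma 9, controlled on the heralds $(x,y)$.

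## V. Conclusion

The normalized eigen list of a symmetric $q$-ary PSC is the law of the charge that generates it. For two channels with charges $A$ and $B$, the bit node returns the law of $A+B$, and the check node returns the law of $-B$ given $A+B$. This proves the update rules directly on the physical outputs. The unitaries and fidelity bounds are short consequences.

## References

[1] A. S. Holevo, "The capacity of the quantum channel with general signal states," *IEEE Trans. Inf. Theory*, vol. 44, pp. 269–273, 1998.

[2] B. Schumacher and M. D. Westmoreland, "Sending classical information via noisy quantum channels," *Phys. Rev. A*, vol. 56, p. 131, 1997.

[3] J. M. Renes, "Belief propagation decoding of quantum channels by passing quantum messages," *New J. Phys.*, vol. 19, 072001, 2017.

[4] C. Piveteau and J. M. Renes, "Quantum message-passing algorithm for optimal and efficient decoding," arXiv:2109.08170, 2021.

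[5] S. Brandsen, A. Mandal, and H. D. Pfister, "Belief propagation with quantum messages for symmetric classical-quantum channels," in *Proc. IEEE Inf. Theory Workshop*, 2022, pp. 494–499.

[6] A. Mandal and H. D. Pfister, "Belief propagation with quantum messages for symmetric q-ary pure-state channels," arXiv:2601.21330, 2026.

[7] A. Mandal and H. D. Pfister, "Quantum message passing for factor graphs over finite abelian groups," arXiv:2604.12186, 2026.

[8] A. Mandal, C. Piveteau, J. M. Renes, and H. D. Pfister, "Quantum message passing convergence and vanishing block-error probability for random LDPC codes," arXiv:2609.05857, 2026.

[9] S. P. Jordan, Q. T. Nguyen, and L. Zhou, "Regev's reduction reaches reconstruction," arXiv:2611.10283, 2026.

[10] B. Augustino *et al.*, "No exponential quantum advantage for decoded quantum interferometry with local quantum decoders," arXiv:2611.12718, 2026.

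[11] C. Piveteau and J. M. Renes, "Efficient and optimal quantum state discrimination via quantum belief propagation," arXiv:2509.19441, 2025.

[12] J. M. Renes, "Duality of channels and codes," arXiv:1701.05583, 2017.

[13] S. D. Bartlett, T. Rudolph, and R. W. Spekkens, "Reference frames, superselection rules, and quantum information," *Rev. Mod. Phys.*, vol. 79, p. 555, 2007.

[14] G. Gour and R. W. Spekkens, "The resource theory of quantum reference frames: manipulations and monotones," arXiv:0711.0043, 2007.

[15] I. Marvian and R. W. Spekkens, "The theory of manipulations of pure state asymmetry: basic tools and equivalence classes of states under symmetric operations," arXiv:1104.0018, 2011.

[16] Y. C. Eldar and G. D. Forney, "On quantum detection and the square-root measurement," *IEEE Trans. Inf. Theory*, vol. 47, pp. 858–872, 2001.

## Appendix A. Gram Matrix Properties

### Proof of Lemma 4

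We use the classical shift argument for stationary sequences. If the Gram matrix is circulant, then $\sum_uc_u|\psi_u\rangle$ and $\sum_uc_u|\psi_{u+1}\rangle$ have equal norms for all scalars $c_u$. So $|\psi_u\rangle\mapsto|\psi_{u+1}\rangle$ extends to a well-defined unitary $T$ on the span of the outputs. Let $T$ be the identity on the orthogonal complement. Since $T^q=\mathbb I$, its eigenvalues are powers of $\omega$, and $T=\omega^{-A}$ for a charge $A$.

Conversely, suppose $|\psi_u\rangle=\omega^{-uA}|\psi_0\rangle$. Then the Gram matrix is circulant with $g_u=\langle\psi_0|\omega^{-uA}|\psi_0\rangle$. The expectation of (1) in $|\psi_0\rangle$ reads $\lambda_a/q=\Pr(A=a)$. ∎

## Appendix B. BPQM for Symmetric PSC

### 1. Proof of Lemmas 7 and 8

Take charges $A$ and $B$ for $W_1$ and $W_2$ from Lemma 4, each acting on its own tensor factor. Put

$$|\Phi\rangle=|\psi_0^{(1)}\rangle\otimes|\psi_0^{(2)}\rangle,\qquad M=A+B,\qquad J=-B.$$

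The charges $M$ and $J$ commute and $uA+(u-l)B=uM+lJ$, so

$$|\psi_u^{(1)}\rangle\otimes|\psi_{u-l}^{(2)}\rangle=\omega^{-uM}\,\omega^{-lJ}\,|\Phi\rangle.\tag{5}$$

In the product state $|\Phi\rangle$, the outcomes of $A$ and $B$ are independent. Hence

$$\Pr(M=m,\,J=j)=\Pr(A=m+j)\Pr(B=-j)=\frac{\lambda^{(1)}_{m+j}\lambda^{(2)}_{-j}}{q^2},\tag{6}$$

and in particular $\Pr(M=m)=p_m$.

*Bit node.* At $l=0$, (5) says that the outputs of $W_1\circledast W_2$ are $\omega^{-uM}|\Phi\rangle$. By Lemma 4, this is a symmetric PSC with eigen list $(qp_m)_m$.

*Check node.* For $p_m>0$, let $|\Phi_m\rangle=P_{M=m}|\Phi\rangle/\sqrt{p_m}$. Average the states (5) over $u$ using (2), and commute $P_{M=m}$ past $\omega^{-lJ}$. This gives

$$[W_1\boxplus W_2](l)=\sum_{m:\,p_m>0}p_m\;\omega^{-lJ}|\Phi_m\rangle\langle\Phi_m|\,\omega^{lJ}.\tag{7}$$

The $m$th term lies in the range of $P_{M=m}$ for every $l$, and these ranges are orthogonal. By Lemma 4, the vectors $\omega^{-lJ}|\Phi_m\rangle$ define a symmetric PSC $W_m^{\boxplus}$ whose $j$th eigenvalue is $q\Pr(J=j\mid M=m)$. By (6), this equals $\lambda_j^{(\boxplus,m)}$. ∎

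### 2. Proof of Lemma 9

For canonical inputs, take $A=N\otimes\mathbb I$ and $B=\mathbb I\otimes N$ above. The joint eigenspace $M=m$, $J=j$ is then spanned by $|v_{m+j}\rangle\otimes|v_{-j}\rangle$.

The coefficient of $\omega^{-lJ}|\Phi_m\rangle$ on this vector is $\omega^{-lj}\sqrt{\Pr(J=j\mid M=m)}$, and $U^{\boxplus}$ relabels the vector as $|v_j\rangle\otimes|m\rangle$. So $U^{\boxplus}\omega^{-lJ}|\Phi_m\rangle=|\psi_l(\boldsymbol\lambda^{(\boxplus,m)})\rangle\otimes|m\rangle$, and (7) gives the first identity.

The vectors $|x_m\rangle=P_{M=m}|\Phi\rangle$ and $|y_m\rangle$ both lie in the range of $P_{M=m}$. They have the same norm $\sqrt{p_m}$ and a real inner product. Thus $|x_m\rangle-|y_m\rangle$ is orthogonal to $|x_k\rangle+|y_k\rangle$ for every $k$, including $k=m$. The reflection $2\Pi-\mathbb I$ fixes the sum and negates the difference, so it sends $|x_m\rangle$ to $|y_m\rangle$. It therefore sends

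$$\omega^{-uM}|\Phi\rangle=\sum_m\omega^{-um}|x_m\rangle\quad\text{to}\quad\sum_m\omega^{-um}|y_m\rangle=|\psi_u(\boldsymbol\lambda^{\circledast})\rangle\otimes|v_0\rangle.$$

Since $\mathcal F^\dagger|v_0\rangle=|0\rangle$, the second identity follows. ∎

## Appendix C. Channel Fidelity of Check and Bit Node Combined Channels

### Proof of Lemma 11

Put $t_{u,u'}=|g_u^{(1)}|\,|g_{u'}^{(2)}|$. Overlaps multiply under tensor products, so (3) gives

$$(q-1)F(W_1\circledast W_2)=\sum_{u\ne0}t_{u,u}\le\sum_{u\ne0}\sum_{u'\ne0}t_{u,u'}=(q-1)^2F(W_1)F(W_2).$$

This is the first inequality. For the second, apply (3) and (4) to (7). Then substitute (1) for $P_{M=m}$ and use the triangle inequality and (5):

$$(q-1)F(W_1\boxplus W_2)=\sum_{l\ne0}\sum_m\big|\langle\Phi|P_{M=m}\,\omega^{-lJ}|\Phi\rangle\big|\le\sum_{l\ne0}\sum_u\big|\langle\Phi|\omega^{-uM}\omega^{-lJ}|\Phi\rangle\big|=\sum_{u\ne u'}t_{u,u'}.$$

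The same off-diagonal sum is reached by a longer route in [6, App. F]. Adding the diagonal sum $\sum_ut_{u,u}=1+(q-1)F(W_1\circledast W_2)$ to both sides yields

$$1+(q-1)\big[F(W_1\boxplus W_2)+F(W_1\circledast W_2)\big]\le\sum_{u,u'}t_{u,u'}=\prod_{i=1}^2\big[1+(q-1)F(W_i)\big].$$

Subtract $1$ and divide by $q-1$. ∎

## Appendix D. Heralded Mixtures of Symmetric PSC

### Proof of Lemma 12

Let $\star$ denote $\boxplus$ or $\circledast$. Both operations are bilinear, so

$$W_1\star W_2=\sum_{x,y}r_xs_y\,(W_{1,x}\star W_{2,y}).$$

The terms have their outputs in the mutually orthogonal subspaces $\mathcal H_{1,x}\otimes\mathcal H_{2,y}$. Applying Lemma 7 or Lemma 8 inside each subspace gives the stated mixture.

Next, average the inequalities of Lemma 11 for the pairs $(W_{1,x},W_{2,y})$ with weights $r_xs_y$. By (4), the left sides become those for $(W_1,W_2)$. The right sides do too, because they are affine in each input fidelity separately and the weights form a product distribution. ∎
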